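# Weighted Multidimensional Scaling without Extra Dimensions: No Spurious Local Minima for Well-Spread High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Multidimensional Scaling fits points to given distances by minimizing Kruskal's stress, a non-convex function. Descent methods such as StableMDS come with stationarity guarantees only, and the known theorems that exclude non-global local minima use more dimensions than the data occupy. We show that well-spread data need no extra dimension once their dimension $p$ exceeds a large constant. We assume that the weight graph is a strong expander, and that the neighbors of each point are bounded, lie mostly in a thin shell, have light tails, and share a well-conditioned covariance with many eigenvalues near the smallest one. For exact distances, every second-order stationary point of the stress in $\mathbb R^p$ is then congruent to the data. The conclusion is stable under relative errors up to $p^{-30}$. For $n$ samples from such a distribution, $p^{O(1)}n\log n$ random distances suffice with high probability. Consequently StableMDS, with its clipping safeguard replaced by step halving, recovers exact data from almost every start, eventually at a linear rate independent of $n$. The recovery results do not cover $p=2,3$.

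## 1 Introduction

Many data sets consist of distances between objects, and Multidimensional Scaling (MDS) turns those distances into coordinates. Its weighted form (WMDS) allows some distances to be unreliable or missing. Given dissimilarities $D=[d_{ij}]$ and symmetric weights $W=[w_{ij}]$, it seeks $y_1,\dots,y_n\in\mathbb R^p$ solving

$$\min_Y\Big\{S(Y):=\sum_{i<j}w_{ij}\big(|y_i-y_j|-d_{ij}\big)^2\Big\}.$$

The objective is the stress of Kruskal (1964).

The usual solvers are descent methods. Stress Majorization (De Leeuw, 1988) moves all points together. StableMDS (Fang et al., 2025) moves one point at a time, with a step size obtained from an upper bound on the Hessian. Neither guarantee says how good the final layout is. The concern is real, since the stress can have non-global local minima even when a perfect layout exists (Trosset and Mathar, 1997).

Three approaches give global guarantees: (i) convex relaxation, (ii) special initialization, and (iii) dimension relaxation. The first solves a much larger convex program (So and Ye, 2007; Anderson et al., 2025). The second starts a local method from a spectral estimate (Smith et al., 2024). The third enlarges the target space until the bad minima disappear (Criscitiello et al., 2025; Yan and Zhao, 2026). None explains when the plain procedure succeeds, which minimizes the stress itself, in the dimension of the data, from a random start.

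Two questions therefore remain: **whether the stress has bad minima in the true dimension**, and **whether the solver avoids the other stationary and singular points**. Our contributions are as follows:

- For well-spread data in dimension $p\ge p_0$ and expander weights (Assumption 1), every second-order stationary point in $\mathbb R^p$ recovers the data, exactly when the distances are exact (Theorem 1). This covers $p^{O(1)}n\log n$ randomly measured pairs (Corollary 1). To our knowledge, it is the first such theorem for Kruskal's stress in the true dimension with $n\gg p$.
- Under the same assumption, StableMDS with a step-halving safeguard converges to such a point from almost every start, in cyclic or shuffled order (Theorem 2).
- High dimension alone is not enough. One thin direction can create a non-global local minimum in every large dimension (Proposition 3).

The constant $p_0$ is very large, and we have not optimized any exponent.

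## 2 Background & Related Work

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm. Two configurations are *congruent* if they differ by an orthogonal map and a translation. We take $w_{ii}=0$ and $w_i:=\sum_jw_{ij}>0$. Indices $i,j$ are *neighbors* if $w_{ij}>0$, and we assume $d_{ij}>0$ for neighbors.

Draw an ordered pair $(i,j)$ with probability proportional to $w_{ij}$. We write $\mathsf E$ for the expectation, and $\mathsf E_i,\mathsf P_i$ for expectation and probability given $i$. Each index has law $\pi_i\propto w_i$. The symbol $\mathsf E^\otimes$ denotes expectation when $i,j$ are independent with law $\pi$.

For a scalar or vector field $\phi=(\phi_i)$, put $\Delta\phi=\phi_i-\phi_j$, $\|\phi\|_q=(\mathsf E|\phi_i|^q)^{1/q}$ and $(P\phi)_i=\mathsf E_i\phi_j$. Let $\lambda$ be the norm of $P$ on mean-zero functions in $L^2(\pi)$. Then

$$\|P\phi-\mathsf E\phi\|_2\le\lambda\|\phi\|_2,\qquad \big|(\mathsf E-\mathsf E^\otimes)\langle\phi_i,\psi_j\rangle\big|\le\lambda\|\phi\|_2\|\psi\|_2. \tag{1}$$

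For constants $a,b\ge0$, the first inequality gives

$$0\le\phi\le aP\phi+b\ \text{ and }\ a\lambda\le\tfrac12\quad\Longrightarrow\quad\|\phi\|_2\le2a\,\mathsf E\phi+2b. \tag{2}$$

A configuration is *collision-free* if no two neighbors coincide. For such a configuration and a pair of neighbors, put

$$r=|\Delta y|,\qquad u=\Delta y/r,\qquad d=d_{ij},\qquad\theta=d/r,\qquad\omega=1-\theta .$$

Differentiation gives

$$\frac{\partial S}{\partial y_i}=2w_i\,\mathsf E_i[\omega\Delta y],\qquad \nabla^2S[v,v]=\Big(\sum_kw_k\Big)\mathsf E\big[\omega|\Delta v|^2+\theta\langle u,\Delta v\rangle^2\big]. \tag{3}$$

A *second-order point* is a collision-free configuration with $\nabla S=0$ and $\nabla^2S\succeq0$. Local minimizers are collision-free (De Leeuw, 1984), so every local minimizer is a second-order point.

### 2.2 StableMDS

Fang et al. (2025) note that the Hessian of one term of $S$ with respect to $y_i$ has eigenvalue $2w_{ij}$ once and $2w_{ij}\omega$ with multiplicity $p-1$. The first eigenvalue justifies the step size $1/(2w_i)$. The resulting update is the localized majorization step of Gansner et al. (2004). Our starting point is the second eigenvalue. Its multiplicity makes even slight compression unstable when $p$ is large.

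### 2.3 Dimension Relaxation

In dimension $n-1$, all local minima of the stress are global (see De Leeuw, 2024). Recent work treats the *squared stress* $\sum(r^2-d^2)^2$, a polynomial, with all pairs measured exactly.

For data in $\mathbb R^p$, Criscitiello et al. (2025) exclude spurious minima in dimension of order $p+\sqrt{pn}$, and of order $p+\log n$ for well-conditioned Gaussian data. Criscitiello (2026) reaches about $2p$, and Yan and Zhao (2026) reach $p+1$. In dimension $p$ there are counterexamples (Song et al., 2024; Criscitiello et al., 2025).

We borrow several ideas:

- Summing the Hessian over product directions, and splitting the data along the range of the candidate, are techniques from low-rank optimization (Zhang, 2024; Criscitiello et al., 2025; McRae, 2025).
- Projecting test directions onto tangent spaces of spheres comes from synchronization (Bandeira et al., 2016). Our problem has no sphere constraint, so we must first show that a sphere emerges.
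- The convergence proof adapts Absil et al. (2005) and Lee et al. (2019), with additional arguments for collisions and changing orders.

## 3 Methodology

This section states our assumption, analyzes second-order points, and then applies the analysis to StableMDS. Fix $K\ge3$ and put

$$\eta=p^{-30},\qquad\varepsilon=p^{-1/8},\qquad\beta=(\log p)^{-10}.$$

Let $\Gamma$ be a symmetric matrix with trace $\tau$ and eigenvalues satisfying

$$1\le\gamma_1\le\dots\le\gamma_p\le K,\qquad\qquad\gamma_{\lceil p^{0.9}\rceil}\le1+\beta . \tag{4}$$

The identity qualifies. For large $p$, so does an evenly spaced spectrum in $[1,K]$.

**Definition 1.** A law $\mu$ on $\mathbb R^p$ is *$(\Gamma,\eta)$-spread* if it is supported in $\{|x|^2\le K\tau\}$ and, for every unit vector $a$,

$$\Big|\int x\,d\mu\Big|\le\eta,\qquad\Big\|\int xx^\top d\mu-\Gamma\Big\|_{\rm op}\le\eta,$$

$$\mu\big(\big||x|^2-\tau\big|>p^{3/4}\big)\le\eta,\qquad\mu\big(|\langle a,x\rangle|>\log^2p\big)\le\eta .$$

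**Assumption 1.** There are points $x_1,\dots,x_n\in\mathbb R^p$, a matrix $\Gamma$ satisfying (4), and a number $\nu\in[0,\eta]$ such that:

1. $\lambda\le\eta$;
2. for every $i$, the law of $x_j$ under $\mathsf P_i$ is $(\Gamma,\eta)$-spread;
3. $\big|d_{ij}-|x_i-x_j|\big|\le\nu|x_i-x_j|$ for all neighbors.

Constants $C,c>0$, and those in $O(\cdot)$, depend only on $K$. We always take $p\ge p_0(K)$.

### 3.1 Theoretical Foundation

The argument rests on one principle: *at a second-order point almost all of the layout lies near a sphere, and motions along that sphere are cheap enough to expose any remaining error.* All proofs appear in the Supplementary Materials.

In this subsection, Assumption 1 holds and $Y$ is a second-order point with $\mathsf Ey_i=0$. The law of $x_i$ under $\pi$ is a mixture of spread laws, so it is spread. After an $O(\eta)$ translation of the data and a rescaling by $1+O(\eta)$, we may assume

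$$\mathsf Ex_i=0,\qquad\mathsf Ex_ix_i^\top=\Gamma\succeq I .$$

This at most doubles $K$ and $\beta$ in (4) and the thresholds in Definition 1. It changes the two moment tolerances to $C\eta$. Define

$$\Sigma=\mathsf Ey_iy_i^\top,\qquad R=\mathsf E\big[(r-d)^2(1+\theta)\big],\qquad R_>=\maths{E}\big[(r-d)^2(1+\theta)\mathbf 1_{\theta>2}\big].$$

**Lemma 1 (Optimality).** *For every index $i$, unit vector $a$, vector field $g$ and matrix $B$ of matching size:*

*(a)* $\mathsf E_i[\omega\Delta y]=0$ *and* $\mathsf E[\omega|\Delta(g-By)|^2]=\mathsf E[\omega|\Delta g|^2]$.

*(b)* $\mathsf E_i[\theta(1-\langle u,a\rangle^2)]\le1$, $\ \mathsf E_i\theta\le\frac p{p-1}$, *and* $\mathsf E[\omega|\Delta g|^2]\ge-\frac1{p-1}\mathsf E|\Delta g|^2$.

*(c)* $R=-\mathsf E[\omega|\Delta x|^2]+O(\eta p)$ *and* $R\le C$.

**Lemma 2 (Emergence of a sphere).** *We have $\|y\|_8\le C\sqrt p$ and $\|\Sigma\|_{\rm op}\le C\sqrt p$. There is a set of regular indices of $\pi$-measure at least $1-2\eta$, and each regular $i$ has a set of typical neighbors, such that:*

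*(a)* $|x_i|^2$ *and* $|y_i|^2$ *equal* $\tau+O(\varepsilon p)$*, and* $\|\mathsf E_iy_jy_j^\top-\Sigma\|_F\le1$.

*(b) For typical $j$, we have $|y_j|^2=\tau+O(\varepsilon p)$ and $\langle y_i,y_j\rangle=O(\varepsilon p)$, and both $r^2$ and $d^2$ equal $2\tau+O(\varepsilon p)$.*

*(c)* $\mathsf E_i[(1+\theta)\mathbf 1_{j\text{ atypical}}]\le C\varepsilon$*. In particular,* $\mathsf E_i|\omega|\le C\varepsilon$.

Next we measure the error. Regard $X$ as the operator $a\mapsto(\langle a,x_i\rangle)_i$ from $\mathbb R^p$ to $L^2(\pi)$, and likewise $Y$. Let $\Pi$ be the spectral projection of $YY^*$ for eigenvalues at least $1/p$. Put

$$Z=(I-\Pi)X,\qquad G=Z^*Z,\qquad A=\Gamma-G\succeq0,\qquad s=\operatorname{Tr}G,$$

$$F=\|YY^*-XX^*\|_F^2,\qquad f=\|\Pi YY^*\Pi-XX^*\|_F^2 .$$

The rows $z_i$ of $Z$ are the part of the data that the layout does not explain linearly, and $s=\mathsf E|z_i|^2$. Let $\sigma_1\le\dots\le\sigma_p$ be the eigenvalues of $\Sigma$, with those below $1/p$ replaced by zero. Let $\bar\sigma_m$ be the mean of the first $m$.

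**Lemma 3.** *We have $z_i=x_i-By_i$ with $\|B\|_{\rm op}\le C\sqrt p$, and $f=(1+O(p^{-1/2}))F$. There is a symmetric matrix $\tilde\Sigma$ with eigenvalues $\sigma_k$ such that*

$$f=\|\tilde\Sigma-\Gamma\|_F^2+2\operatorname{Tr}(\tilde\Sigma G)=\|\tilde\Sigma-A\|_F^2+\operatorname{Tr}(AG)+\operatorname{Tr}(\Gamma G). \tag{5}$$

The next two lemmas bound $R$ from both sides. Their leading constants matter.

**Lemma 4.** $\ \tau\big(R-\tfrac12R_>\big)\ge\tfrac12(1-C\beta)(f+s)-Cp^{-12}$.

**Lemma 5.** *If $p^{0.88}\le m\le p$, then $\tau R\le(\bar\sigma_m+\beta)s+Cp^{-12}$.*

Unless $s$ is tiny, these bounds force the layout to leave one direction almost unused. That direction then provides negative curvature.

**Proposition 1.** $F\le Cp^{-11}$.

An averaged bound still permits a few badly placed points. Rotate $Y$ to minimize $\|y-x\|_2$, and put $h=y-x$. The remaining lemmas exclude such points.

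**Lemma 6 (One point).** *For every $i$, we have $|h_i|^2\le Cp^4\big(\mathsf E_i|h_j|^2+\nu^2p\big)$.*

**Lemma 7 (Rigidity).** *Every field $v$ with $\mathsf Ev_i=0$ and $\mathsf Ev_ix_i^\top$ symmetric satisfies*

$$\mathsf E\big\langle\Delta x/|\Delta x|,\Delta v\big\rangle^2\ge\frac cp\|v\|_2^2 .$$

Together they give our main result.

**Theorem 1.** *For every $K\ge3$ there are $p_0$ and $C$ with the following property. If $p\ge p_0$ and Assumption 1 holds, then every second-order point of $S$ in $\mathbb R^p$ is congruent to a configuration $Y$ with*

$$\|y-x\|_2\le Cp\,\nu .$$

*In particular, if $\nu=0$, then every second-order point, and hence every local minimizer, is congruent to $X$.*

### 3.2 StableMDS

The algorithm of Fang et al. (2025) clips the gradient when a distance falls below a threshold $\epsilon_0$. We halve the step instead, permanently. The two versions have identical iterates until the safeguard first acts.

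> **Algorithm 1** StableMDS with step halving
>
> **Input:** $D$, $W$, initial $Y$, threshold $\epsilon_0>0$, and an order of the points for each sweep.
>
> Set $\alpha=1$. In each sweep, for each $i$ in the given order:
>
> 1. If $|y_i-y_j|<\epsilon_0$ for some neighbor $j$, set $\alpha=\frac12$.
> 2. Update $y_i\leftarrow y_i-\dfrac{\alpha}{w_i}\displaystyle\sum_{j:\,w_{ij}>0}w_{ij}\Big(1-\frac{d_{ij}}{|y_i-y_j|}\Big)(y_i-y_j)$.

Let $Y^{(t)}$ be the configuration after $t$ sweeps. The next statement does not need Assumption 1.

**Proposition 2.** *Let $p\ge2$. Suppose the weight graph is connected and every index has at least two neighbors. For every sequence of orders and Lebesgue-almost every $Y^{(0)}$, Algorithm 1 is well defined and converges to a second-order point.*

**Theorem 2.** *Under the hypotheses of Theorem 1, for every sequence of orders and almost every $Y^{(0)}$, Algorithm 1 converges to a configuration satisfying the conclusion of Theorem 1. If $\nu=0$, the limit is congruent to $X$, and*

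$$S(Y^{(t+1)})\le(1-c/p)\,S(Y^{(t)})\qquad\text{for all sufficiently large }t .$$

By Fubini's theorem, the same holds almost surely when the start has a density and the orders are shuffled independently of it. Table 1 compares Theorem 1 with earlier results.

**Table 1:** Results excluding non-global local minima for exact data in $\mathbb R^p$.

| | Objective | Measured pairs | Data | Search dimension |
|---|---|---|---|---|
| Full-dimensional scaling | stress | any connected graph | any | $n-1$ |
| Criscitiello et al. (2025) | squared stress | all | well-conditioned Gaussian | $O(p+\log n)$ |
| Yan and Zhao (2026) | squared stress | all | any | $p+1$ |
| **This paper** | stress | $p^{O(1)}n\log n$, random | spread, $p\ge p_0$ | $p$ |

## 4 Examples

### 4.1 Random Points and Random Measurements

**Corollary 1.** *Let $p\ge p_0(K)$, let $\Gamma$ satisfy (4), and let $\mu$ be atomless and $(\Gamma,\eta/2)$-spread. Draw $x_1,\dots,x_n$ independently from $\mu$. Independently give each pair weight $1$ with probability $q$ and weight $0$ otherwise, where $nq\ge p^{65}\log n$. With probability at least $1-1/n$, Theorems 1 and 2 apply to all dissimilarities with relative error at most $\nu\le\eta$.*

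Every centered log-concave law whose covariance satisfies (4) qualifies after conditioning on $|x|^2\le K\tau$. If $K\ge2\gamma_p$, the conditioning has no effect on the uniform law on a solid ellipsoid or a box. For any such log-concave law, including a Gaussian, it changes a sample of size $n\le\exp(p^{1/3})$ with probability $o(1)$.

### 4.2 A Thin Direction

The second condition in (4) cannot be omitted. The example reflects one point, as do the squared-stress examples of Criscitiello et al. (2025).

**Proposition 3.** *For every large $p$ there is an instance with a non-global local minimizer in $\mathbb R^p$ that satisfies items 1–3 of Assumption 1 with $K=3$, $\nu=0$ and $\Gamma=\operatorname{diag}(1,3,\dots,3)$.*

## 5 Conclusion

For well-spread high-dimensional data and expander weights, minimizing Kruskal's stress needs no extra dimension, regularizer or special start. For exact distances every local minimum is global, and StableMDS with step halving finds one almost surely. Two questions remain open. Our proof uses concentration, so it says nothing about the landscape of planar or three-dimensional layouts. We also do not bound the number of sweeps before linear convergence begins.

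# Supplementary Materials

Sections A–I use the normalization of Section 3.1. In particular, $|x_i|$ and $d$ are at most $C\sqrt p$. The two tail conditions in Definition 1, with $a$ parallel to $x_i$, give

$$\mathsf P_i\big(\min(d^2,|\Delta x|^2)<p/2\big)\le2\eta\qquad\text{for every }i. \tag{6}$$

## A Proof of Lemma 1

(a) The first identity is (3). By symmetry, it implies $\mathsf E[\omega\,\Delta\phi\,\Delta y]=2\mathsf E\big[\phi_i\,\mathsf E_i[\omega\Delta y]\big]=0$ for every scalar field $\phi$. Expanding the square gives the second identity.

(b) In (3), take $v_i=a$ and let $v$ vanish elsewhere. This gives the first inequality. Summing it over an orthonormal basis gives the second.

For scalar $g$, take $v_i=g_ie$ and sum over an orthonormal basis of vectors $e$. The result is $\mathsf E[(p\omega+\theta)(\Delta g)^2]\ge0$, and $p\omega+\theta=(p-1)\omega+1$. For vector $g$, sum over its coordinates.

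(c) We have $\omega(r^2-d^2)=(r-d)^2(1+\theta)$, and $\mathsf E[\omega r^2]=0$ by (a). Thus $R=-\mathsf E[\omega d^2]$. Now use $\mathsf E|\omega|\le3$ and $d^2=|\Delta x|^2+O(\eta p)$. Part (b) with $g=x$ gives $R\le C$. ∎

## B Proof of Lemma 2

**Step 1: Moments.** Lemma 1(a) reads

$$y_i=(Py)_i+\mathsf E_i[d\,u],\qquad\text{so}\qquad|y_i|\le|(Py)_i|+C\sqrt p. \tag{7}$$

Since $\|Py\|_2\le\eta\|y\|_2$, we get $\|y\|_2\le C\sqrt p$. Jensen's inequality gives $|y|^q\le2^{q-1}P|y|^q+Cp^{q/2}$ for $q=2,4$. Applying (2) first with $q=2$ and then with $q=4$ yields $\|y\|_8\le C\sqrt p$.

**Step 2: The Gram matrix.** Put $\xi_i=|y_i|^2-|x_i|^2$ and

$$\delta=|\Delta x|^2-r^2=-\xi_i-\xi_j+2\big(\langle y_i,y_j\rangle-\langle x_i,x_j\rangle\big).$$

Under $\mathsf E^\otimes$, the last term has mean zero in each index separately. Hence $\mathsf E^\otimes\delta^2\ge2\mathsf E\xi_i^2+4F$.

The square $\delta^2$ is a sum of boundedly many products of two inner products. Using tensor products, each has the form $\langle\phi_i,\psi_j\rangle$. Here $|\phi_i|$ is at most the product of the norms of the vectors with index $i$, and similarly for $|\psi_j|$. Thus (1) and Hölder's inequality give

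$$\mathsf E\delta^2\ge2\mathsf E\xi_i^2+4F-C\eta p^2,\qquad(\mathsf E\delta^4)^{1/2}\le Cp^2. \tag{8}$$

If $|(Py)_i|,|(Py)_j|\le1$, then $r+d\le C\sqrt p$, so $\delta^2\le Cp(r-d)^2+1$. The other pairs have probability at most $C\eta^2p$, and contribute at most $1$ to $\mathsf E\delta^2$ by Cauchy–Schwarz. Since $R\le C$, we obtain $F+\mathsf E\xi_i^2\le Cp$. Consequently $\|\Sigma\|_{\rm op}\le\gamma_p+\sqrt F\le C\sqrt p$.

**Step 3: Regular indices.** Call $i$ regular if

$$\big||x_i|^2-\tau\big|\le2p^{3/4},\quad|(Py)_i|\le1,\quad\|\mathsf E_iy_jy_j^\top-\Sigma\|_F\le1,\quad\mathsf E_i|\xi_j|\le\mathsf E|\xi_j|+1 .$$

By (1) and Chebyshev's inequality, the irregular indices have measure at most $\eta+C\eta^2p^2\le2\eta$.

Fix a regular $i$. Then $|y_i|\le C\sqrt p$, and each of

$$|\langle y_i,y_j\rangle|,\qquad|\langle x_i,x_j\rangle|,\qquad\big||y_j|^2-\tau\big|,\qquad\big||x_j|^2-\tau\big|$$

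has $\mathsf E_i$-mean at most $Cp^{3/4}$. Call $j$ typical if all four are at most $\varepsilon p$. By Markov's inequality, the atypical neighbors have $\mathsf P_i$-probability at most $C\varepsilon$.

**Step 4: The radius.** For typical $j$, we have $r^2=|y_i|^2+\tau+O(\varepsilon p)$ and $d^2=2\tau+O(\varepsilon p)$. Therefore

$$\theta=\theta_0+O(\varepsilon),\qquad\text{where }\ \theta_0^2=\frac{2\tau}{|y_i|^2+\tau}.$$

The bound $\mathsf E_i\theta\le p/(p-1)$ forces $\theta_0\le1+C\varepsilon$, so $|y_i|^2\ge\tau/2$.

Take the inner product of the identity in (7) with $y_i$. The quantity $d\langle u,y_i\rangle$ equals $\theta_0|y_i|^2+O(\varepsilon p)$ for typical $j$, and is $O(p)$ for all $j$. Hence $(1-\theta_0)|y_i|^2=O(\varepsilon p)$, and $\theta_0=1+O(\varepsilon)$. This proves (a) and (b).

The typical neighbors now contribute at least $1-C\varepsilon$ to $\mathsf E_i\theta\le p/(p-1)$. This proves (c). ∎

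## C Proof of Lemma 3

Let $\Sigma^-$ invert $\Sigma$ on eigenvalues at least $1/p$ and vanish on the others. Then $\Pi X=Y\Sigma^-Y^*X$ and $\|\Sigma^-Y^*\|_{\rm op}\le\sqrt p$, which gives $B$.

If no eigenvalue of $\Sigma$ is below $1/p$, then $f=F$. Otherwise Weyl's inequality gives $\sqrt F\ge1-1/p$, while $|\sqrt f-\sqrt F|\le p^{-1/2}$. In both cases $f=(1+O(p^{-1/2}))F$.

Choose a $p$-dimensional subspace containing the range of $\Pi$. Since $X^*\Pi X=A$, we can write $\Pi X=UA^{1/2}$, where $U$ is an isometry from $\mathbb R^p$ onto that subspace. Put $\tilde\Sigma=U^*\Pi YY^*\Pi U$. Splitting into blocks with respect to $\Pi$ and $I-\Pi$ gives

$$f=\|\tilde\Sigma-A\|_F^2+2\operatorname{Tr}(AG)+\operatorname{Tr}G^2 .$$

Both forms of (5) follow from $\Gamma=A+G$. ∎

We will also use the consequences

$$\|z\|_8\le Cp,\qquad\mathsf E\big[|z_i|^2\mathbf 1_{i\text{ irregular}}\big]\le Cp^2\sqrt\eta=Cp^{-13}. \tag{9}$$

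## D Proof of Lemma 4

Let $\mathcal T$ be the event that $i$ is regular and $j$ is typical for $i$.

**Step 1: A pointwise bound.** We have

$$(r-d)^2(1+\theta)=\frac{(d^2-r^2)^2}{r(r+d)}.$$

Suppose both endpoints are regular, so that $r,d\le2\sqrt\tau(1+C\varepsilon)$. Up to a factor $1+C\varepsilon$, the denominator is at most $8\tau$ always, at most $4\tau$ on $\mathcal T$, and at most $3\tau$ when $\theta>2$. The last two events are disjoint. Hence

$$(r-d)^2(1+\theta)\big(1-\tfrac12\mathbf 1_{\theta>2}\big)\ge\frac{1-C\varepsilon}{8\tau}(d^2-r^2)^2(1+\mathbf 1_{\mathcal T}).$$

Now $d^2-r^2=\delta+O(\eta p)$. By (8), pairs with an irregular endpoint contribute at most $Cp^{-13}$ to $\mathsf E\delta^2$. Thus

$$\tau\big(R-\tfrac12R_>\big)\ge\frac{1-C\varepsilon}8\big(\mathsf E\delta^2+\mathsf E[\delta^2\mathbf 1_{\mathcal T}]\big)-Cp^{-13}. \tag{10}$$

**Step 2: The error on typical pairs.** Put $k=-\langle z_i,x_j\rangle$. From $(\delta-2k)^2\ge0$ and Young's inequality,

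$$\delta^2\mathbf 1_{\mathcal T}\ge4\delta k-4k^2-2\beta\delta^2-\frac2\beta k^2\mathbf 1_{\mathcal T^c}. \tag{11}$$

Both $z$ and $x$ are centered, and $\Pi$ commutes with $YY^*$. Therefore

$$\mathsf E^\otimes k^2=\operatorname{Tr}(\Gamma G),\qquad\mathsf E^\otimes[\delta k]=2\operatorname{Tr}(\Gamma G)-2\operatorname{Tr}(Z^*YY^*Z)\ge2\operatorname{Tr}(\Gamma G)-\frac{2s}p .$$

By (9) and the argument for (8), replacing $\mathsf E^\otimes$ by $\mathsf E$ changes these expectations by $O(\eta p^3)$. Since $\operatorname{Tr}(\Gamma G)\ge s$,

$$\mathsf E[4\delta k-4k^2]\ge4(1-2/p)s-C\eta p^3 .$$

For regular $i$, the tail condition in the direction of $z_i$ and Lemma 2(c) give

$$\mathsf E_i[k^2\mathbf 1_{\mathcal T^c}]\le C(\varepsilon\log^4p+p\eta)|z_i|^2\le\beta^2|z_i|^2 .$$

For irregular $i$, use $\mathsf E_ik^2\le C|z_i|^2$ and (9). Then (11) yields

$$\mathsf E[\delta^2\mathbf 1_{\mathcal T}]\ge4(1-C\beta)s-2\beta\,\mathsf E\delta^2-Cp^{-12}.$$

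Insert this in (10), and apply (8) and Lemma 3. ∎

## E Proof of Lemma 5

Let $T$ project onto $m$ eigenvectors of $\Sigma$ with the smallest eigenvalues. Let $Q_i$ project onto a hyperplane orthogonal to $y_i$. Test the Hessian (3) with

$$v_i=z_{il}\,Q_ie,$$

and sum over the coordinates $l$ and over an orthonormal basis of vectors $e$ for the range of $T$.

The traces of $TQ_i$ and $TQ_iQ_j$ equal $m+O(1)$. Hence

$$\sum_{l,e}|\Delta v|^2=m|\Delta z|^2+O\big(|z_i|^2+|z_j|^2\big).$$

Put $\chi_{ij}=|TQ_iu|^2+|\langle TQ_iu,TQ_ju\rangle|$, which is at most $2$. Then

$$\begin{aligned}\sum_{l,e}\langle u,\Delta v\rangle^2&=|z_i|^2|TQ_iu|^2+|z_j|^2|TQ_ju|^2-2\langle z_i,z_j\rangle\langle TQ_iu,TQ_ju\rangle\\&\le|z_i|^2\chi_{ij}+|z_j|^2\chi_{ji}.\end{aligned}$$

Lemma 1 gives $\mathsf E[\omega|\Delta z|^2]=-R+O(\eta p)$. Since the Hessian is positive semidefinite, symmetry in $i,j$ yields

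$$mR\le\mathsf E\Big[|z_i|^2\big(C\,\mathsf E_i|\omega|+2\,\mathsf E_i[\theta\chi_{ij}]\big)\Big]+C\eta p^2. \tag{12}$$

For irregular $i$, the factor multiplying $|z_i|^2$ is at most $C$, by Lemma 1(b).

For regular $i$ and typical $j$, Lemma 2 gives, with errors measured in norm,

$$Q_iu=-\frac{y_j}{\sqrt{2\tau}}+O(\varepsilon),\qquad Q_ju=\frac{y_i}{\sqrt{2\tau}}+O(\varepsilon).$$

Thus $2\theta\chi_{ij}\le\big(|Ty_j|^2+|\langle Ty_i,y_j\rangle|\big)/\tau+C\varepsilon$. The same lemma gives

$$\mathsf E_i|Ty_j|^2\le\operatorname{Tr}(T\Sigma)+\sqrt p,\qquad\mathsf E_i|\langle Ty_i,y_j\rangle|\le Cp^{3/4},$$

and shows that the atypical neighbors contribute $O(\varepsilon)$. The factor in (12) is therefore at most $\operatorname{Tr}(T\Sigma)/\tau+C\varepsilon$.

Multiply (12) by $\tau/m$ and use (9):

$$\tau R\le\big(\bar\sigma_m+1/p+C\varepsilon p/m\big)s+Cp^{-12}.$$

Finally, $\varepsilon p/m\le p^{-0.005}=o(\beta)$. ∎

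## F Proof of Proposition 1

We have $\bar\sigma_m\le\operatorname{Tr}\Sigma/p\le C$. Lemmas 4 and 5 therefore give $f\le Cs+Cp^{-12}$, and it suffices to prove $s\le p^{-11}$. Suppose otherwise. The additive errors are then at most $\beta s$, so

$$R\ge cs/p,\qquad f+s+\tau R_>\le(2\bar\sigma_m+C\beta)s\quad\text{for }p^{0.88}\le m\le p. \tag{13}$$

**Step 1: Few directions are wrong.** Take $m_1=\lceil p^{0.88}\rceil$. Since $0\preceq G\preceq\gamma_pI$, computing the trace in an eigenbasis of $\tilde\Sigma$ gives $\operatorname{Tr}(\tilde\Sigma G)\ge\bar\sigma_{m_1}(s-\gamma_pm_1)$. By (5), $f\ge2\bar\sigma_{m_1}s-Cm_1$. Now (13) gives $s\le Cm_1$, and hence $f\le Cm_1$.

**Step 2: The bounds nearly coincide.** Take $m_2=\lceil p^{0.9}\rceil$. The Hoffman–Wielandt inequality and (5) give $\sum_k(\sigma_k-\gamma_k)^2\le f$. Consequently

$$\bar\sigma_{m_2}\le\gamma_{m_2}+\sqrt{f/m_2}\le1+3\beta .$$

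Thus (13) becomes $f+\tau R_>\le(1+C\beta)s$. Using the second form of (5) and $\operatorname{Tr}(\Gamma G)\ge s$, we get

$$\|\tilde\Sigma-A\|_F^2+\operatorname{Tr}(AG)+\tau R_>\le C\beta s. \tag{14}$$

**Step 3: An unused direction.** Let $a_k$ be orthonormal eigenvectors of $G$, with eigenvalues $s_k$. Put $M=\{k:s_k>1/2\}$. We have $\operatorname{Tr}(AG)=\sum_ks_k\,a_k^\top Aa_k$, and $a_k^\top Aa_k\ge1/2$ for $k\notin M$. Hence (14) gives

$$\sum_{k\notin M}s_k\le C\beta s,\qquad\sum_{k\in M}a_k^\top Aa_k\le C\beta s. \tag{15}$$

In particular, $M$ is nonempty, $s>1/2$, and $cs\le|M|\le2s$. By (14), (15) and Cauchy–Schwarz,

$$\sum_{k\in M}a_k^\top\tilde\Sigma a_k\le C\sqrt\beta\,|M| .$$

So $\sigma_1\le C\sqrt\beta$, and some unit vector $e$ satisfies $\mathsf E\langle e,y_i\rangle^2\le C\sqrt\beta$.

**Step 4: Negative curvature.** Let $J$ project onto the span of $\{a_k:k\in M\}$, and put $g_i=Jx_i$. By Lemma 1(a,b) and (15),

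$$\mathsf E\big[\omega|(I-J)\Delta x|^2\big]=\mathsf E\big[\omega|(I-J)\Delta z|^2\big]\ge-C\beta s/p .$$

Together with Lemma 1(c) and (13), this gives $\mathsf E[\omega|\Delta g|^2]\le-cs/p$. Test (3) with $v_i=g_{il}e$ and sum over $l$. We obtain

$$cs/p\le\mathsf E\big[\theta\langle u,e\rangle^2|\Delta g|^2\big]. \tag{16}$$

We bound the right side on three classes of pairs.

- If $\theta>2$, the integrand is at most $2\theta d^2\le8\theta(r-d)^2$. These pairs contribute at most $8R_>\le C\beta s/p$.
- Suppose $\theta\le2$, $d^2\ge p/2$ and $|g_i|^2,|g_j|^2\le4|M|\log^4p$. Then $r^2\ge p/8$. These pairs contribute at most $Cp^{-1}|M|\log^4p\;\mathsf E\langle e,\Delta y\rangle^2\le Cs/(p\log p)$.
- The remaining pairs have probability at most $Cp\eta$, by (6) and the tail condition for each $a_k$. Their integrand is at most $Cp$, so they contribute at most $Cp^2\eta$.

Since $s>1/2$, the total is $o(s/p)$. This contradicts (16). ∎

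## G Proof of Lemma 6

Fix $i$ and put $\rho^2=\mathsf E_i|h_j|^2+\nu^2p$. By (7), $|h_i|\le\rho+C\sqrt p$. This proves the claim if $\rho>p^{-3/2}$. Assume $\rho\le p^{-3/2}$, so that $|y_i|\le C\sqrt p$. Below, $o(1)$ tends to zero as $p\to\infty$, at a rate depending only on $K$.

**Step 1: Good neighbors.** Let $\mathcal G$ consist of the neighbors $j$ with

$$|h_j|\le1,\qquad\big||x_j|^2-\tau\big|\le2p^{3/4},\qquad|\langle x_i,x_j\rangle|\le p^{3/4},\qquad|\langle y_i,x_j\rangle|\le p^{3/4}.$$

Then $\mathsf P_i(\mathcal G^c)\le\rho^2+3\eta\le2p^{-3}$. Put $\tilde d=|x_i-y_j|$. We have $|r-\tilde d|\le|h_i|$ for all $j$, and $\mathsf E_i|d-\tilde d|\le C\rho$.

Define $r_0^2=|y_i|^2+\tau$ and $\theta_0^2=(|x_i|^2+\tau)/r_0^2$. On $\mathcal G$, we have $r=(1+o(1))r_0$, and both $d$ and $\tilde d$ equal $(1+o(1))\theta_0r_0$. Set

$$\kappa=\frac{\mathbf 1_{\mathcal G}}{r(r+\tilde d)},\qquad\bar\kappa=\mathsf E_i\kappa=\frac{1+o(1)}{r_0^2(1+\theta_0)}\ge\frac cp .$$

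Let $\bar y$ and $\Lambda$ be the mean and covariance of $y_j$ under the law with density $\kappa/\bar\kappa$ relative to $\mathsf P_i$. This density is $1+o(1)$ on $\mathcal G$. Removing $\mathcal G^c$ and then replacing $x_j$ by $y_j$ changes the first two moments of any unit linear form by $O(p^{-2}+\rho)$. Hence $\|\Lambda-\Gamma\|_{\rm op}=o(1)$.

**Step 2: The first-order condition.** With $\ell=\langle h_i,y_i-\bar y\rangle-|h_i|^2/2$, we have the exact identity

$$r^2-\tilde d^2=2\ell-2\langle h_i,y_j-\bar y\rangle .$$

Therefore

$$\mathsf E_i\big[(r-\tilde d)u\,\mathbf 1_{\mathcal G}\big]=\mathsf E_i\big[\kappa(r^2-\tilde d^2)\Delta y\big]=2\bar\kappa\big(\ell(y_i-\bar y)+\Lambda h_i\big).$$

Since $\mathsf E_i[(r-d)u]=0$, the left side has norm at most $C\rho+2p^{-3}|h_i|$. Taking the inner product with $h_i$ gives

$$\ell^2+\big(\tfrac12\ell+1-o(1)\big)|h_i|^2\le Cp\rho|h_i|+Cp^{-2}|h_i|^2. \tag{17}$$

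**Step 3: The second-order condition.** Choose a unit vector $a\perp y_i$ in the span of the two lowest eigenvectors of $\Gamma$. Then $a^\top\Gamma a\le1+2\beta$ and $\langle u,a\rangle=-\langle y_j,a\rangle/r$. Restrict the nonnegative integrand in the first inequality of Lemma 1(b) to $\mathcal G$:

$$\mathsf E_i\big[(\theta-1)\mathbf 1_{\mathcal G}\big]\le(1+o(1))\,\theta_0/r_0^2+2p^{-3}.$$

This first shows that $\theta_0\le1+o(1)$. The left side also equals

$$\mathsf E_i\big[\kappa(\tilde d^2-r^2)\big]+O(\rho/\sqrt p)=-2\ell\bar\kappa+O(p^{-2}).$$

Hence $-\ell\le\theta_0(1+\theta_0)/2+o(1)\le1+o(1)$. Now (17) gives $|h_i|\le Cp\rho$. ∎

## H Proof of Lemma 7

Write

$$\langle\Delta x,\Delta v\rangle=\langle x_i,v_i\rangle+\langle x_j,v_j\rangle-\big(\langle x_i,v_j\rangle+\langle x_j,v_i\rangle\big).$$

Under $\mathsf E^\otimes$, the last bracket is orthogonal to the other terms. Since $N=\mathsf Ev_ix_i^\top$ is symmetric,

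$$\mathsf E^\otimes\langle\Delta x,\Delta v\rangle^2\ge2\,\mathsf E[v_i^\top\Gamma v_i]+2\operatorname{Tr}(N^2)\ge2\|v\|_2^2 .$$

Under either expectation, $\langle\Delta x,\Delta v\rangle^2$ has the same mean as

$$2\langle\Delta x,v_i\rangle^2-2\langle\Delta x,v_i\rangle\langle\Delta x,v_j\rangle .$$

Passing from $\mathsf E^\otimes$ to $\mathsf E$ changes each term by at most $C\eta p\|v\|_2^2$. For the first term this follows from the moment conditions on the neighbors of $i$. For the second it follows from (1). Finally, use $|\Delta x|^2\le Cp$. ∎

## I Proof of Theorem 1

Put $H=\|h\|_2$. Optimality of the rotation makes $\mathsf Eh_ix_i^\top$ symmetric. Lemma 5.4 of Tu et al. (2016) states, for matrices of equal size with $X$ of full column rank, that

$$\min_{O\text{ orthogonal}}\|YO-X\|_F^2\le\frac{\|YY^*-XX^*\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(X^*X)} .$$

Proposition 1 therefore gives $H\le Cp^{-11/2}$.

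If $H\le\nu\sqrt p$, we are done. Otherwise Lemma 6 and (2), applied to $|h|^2$, give

$$\|h\|_4^2\le Cp^4H^2,\qquad\|h\|_3^3\le H\|h\|_4^2\le Cp^4H^3. \tag{18}$$

Let $d_*=|\Delta x|$, $t=\langle\Delta x/d_*,\Delta h\rangle$ and $b=\langle u,\Delta h\rangle$. Convexity of the norm and the bound $|u-\Delta x/d_*|\le2|\Delta h|/d_*$ imply

$$t\le r-d_*\le b\le t+2|\Delta h|^2/d_* .$$

Also $|t|,|b|\le|\Delta h|$. Thus both $(r-d_*)b$ and $b^2$ differ from $t^2$ by at most $\min\big(2|\Delta h|^2,\,4|\Delta h|^3/d_*\big)$. By (6) and (18), the mean of this error is at most

$$Cp^{7/2}H^3+C\sqrt\eta\,p^4H^2\le Cp^{-2}H^2\le\tfrac12\mathsf Et^2,$$

where the last step uses Lemma 7.

Stationarity gives $\mathsf E[(r-d)b]=0$. Hence

$$\tfrac12\mathsf Et^2\le\mathsf E[(r-d_*)b]=\mathsf E[(d-d_*)b]\le C\nu\sqrt p\,(\mathsf Et^2)^{1/2}.$$

So $\mathsf Et^2\le C\nu^2p$, and Lemma 7 gives $H\le Cp\nu$. If $\nu=0$, then $h=0$, because every $\pi_i$ is positive. ∎

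## J Proof of Proposition 2

In this section constants may depend on the instance. Fix the sequence of orders.

**Step 1: Null sets.** On collision-free configurations, the update of point $i$ is analytic. Its Jacobian determinant is

$$\det\big((1-\alpha)I+\alpha M_i\big),\qquad M_i=\mathsf E_i\big[\theta(I-uu^\top)\big]\succeq0. \tag{19}$$

It vanishes only if $\alpha=1$ and $y_i$ is collinear with all its neighbors, which is a null condition. By the inverse function theorem, preimages of null sets are null.

There are countably many possible times at which $\alpha$ changes. Hence almost every run never meets a collision. Moreover, to exclude a type of behavior, it suffices to show that it forms a null set at the start of each sweep after which $\alpha$ is constant.

**Step 2: Descent.** The function $S-w_i|y_i|^2$ is concave in $y_i$. An update with displacement $\zeta_i$ therefore decreases $S$ by at least

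$$(2/\alpha-1)\,w_i|\zeta_i|^2\ge w_i|\zeta_i|^2. \tag{20}$$

So the displacements tend to zero. The centered iterates are bounded, because the graph is connected.

**Step 3: Collisions in the limit.** Suppose every limit point of the centered iterates has a collision. Then the smallest distance between neighbors tends to zero, and eventually $\alpha=1/2$.

For this $\alpha$, the new $y_i$ is $y_i/2$ plus the gradient of a convex function of $y_i$. Each update is therefore injective. Its determinant (19) is at least $2^{-p}(1+w_{ij}\theta_{ij}/w_i)$ for every neighbor $j$, since $p\ge2$. Thus the determinant of a whole sweep tends to infinity along the run.

Fix a sweep number and a ball. Consider the points of the ball from which that sweep and all later ones, run with $\alpha=1/2$, are defined and have determinant at least $2$. After $k$ sweeps, the volume of this set has been multiplied by at least $2^k$. By (20), its image lies in a ball of radius $O(k)$. So the set is null. A countable union excludes this case.

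**Step 4: Convergence.** Let $Y_*$ now be a collision-free limit point of the centered iterates, and put $S_t=S(Y^{(t)})-S(Y_*)\ge0$. If some $S_t$ vanishes, the run is constant from then on, at a stationary point.

Otherwise, use that $S$ is analytic near $Y_*$. The Łojasiewicz inequality gives $|S-S(Y_*)|^{1-\vartheta}\le C|\nabla S|$ on a neighborhood of $Y_*$, for some $\vartheta\in(0,1)$. When $t$ is large and the centered iterate lies in a small such neighborhood, Lipschitz continuity of the gradient gives $|\nabla S(Y^{(t)})|\le C|Y^{(t+1)}-Y^{(t)}|$. With (20) and concavity of the power function,

$$|Y^{(t+1)}-Y^{(t)}|\le C\big(S_t^\vartheta-S_{t+1}^\vartheta\big).$$

Summing shows that the run stays in the neighborhood once it comes close enough, and that it has finite length. It converges to a collision-free stationary point.

**Step 5: Saddles.** Consider a collision-free stationary point whose Hessian $\mathcal H$ has an eigenvector $v$ with negative eigenvalue. Put $q(\zeta)=\zeta^\top\mathcal H\zeta/2$.

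The linearization $L$ of a sweep is the same sweep applied to $q$, and there are finitely many possible $L$. The diagonal blocks of $\mathcal H$ are at most $2w_iI$. Also, $I-L$ is $\mathcal H$ multiplied on the left by an invertible block-triangular matrix. Hence

$$q(L\zeta)\le q(\zeta)-c|\mathcal H\zeta|^2,\qquad|L\zeta-\zeta|\le C|\mathcal H\zeta| .$$

Let $q_b(\zeta)=q(\zeta)+b|\zeta|^2$ with $b>0$. If $q_b(\zeta)<0$, then $b|\zeta|^2\le-q(\zeta)\le C|\mathcal H\zeta|^2$. It follows that

$$b\big(|L\zeta|^2-|\zeta|^2\big)\le C\sqrt b\,|\mathcal H\zeta|^2 .$$

Fix $b$ small. Then $q_b(v)<0$, and $q_b(L\zeta)\le q_b(\zeta)-c'|\zeta|^2$ whenever $q_b(\zeta)<0$.

Take two runs with the same orders and the same constant $\alpha$ that stay in a small closed ball around the saddle. One sweep maps their difference $\zeta$ to $\zeta^+=L\zeta+o(|\zeta|)$, uniformly as the radius shrinks. For a small enough ball,

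$$q_b(\zeta)<0\quad\Longrightarrow\quad q_b(\zeta^+)\le(1+c'')\,q_b(\zeta).$$

Iterating would contradict boundedness. So the points that remain in the ball from a given sweep onward meet each line parallel to $v$ at most once. They form a closed set, which is null by Fubini's theorem.

The interiors of countably many such balls cover all these saddles. Therefore almost every run converges to a second-order point. ∎

## K Proof of Theorem 2

Under Assumption 1 the graph is connected. Each index has at least $p$ neighbors, because their second moment matrix is nonsingular. Proposition 2 and Theorem 1 give everything except the rate.

Let $\nu=0$. Center and align $Y^{(t)}$ with $X$, and put $h=y-x$. Define

$$g_i=\mathsf E_i[\omega\Delta y],\qquad\mathcal S=\mathsf E(r-d)^2=2S\Big/\sum_kw_k .$$

As $h\to0$, Taylor expansion and Lemma 7 show that both $\mathcal S$ and $2\mathsf E\langle g_i,h_i\rangle$ are asymptotic to $\mathsf E\langle\Delta x/|\Delta x|,\Delta h\rangle^2$. Cauchy–Schwarz and Lemma 7 then give $\mathcal S\le Cp\|g\|_2^2$ for large $t$.

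The map $\Delta y\mapsto\omega\Delta y$ has derivative $\omega I+\theta uu^\top$, of norm at most $1$ when $\theta\le2$. For large $t$, the displacements $\zeta_i$ of the next sweep thus satisfy $|g_i|\le2|\zeta_i|+\mathsf E_i|\zeta_j|$. Hence $\|g\|_2\le3\|\zeta\|_2$. By (20), that sweep decreases $\mathcal S$ by at least $2\|\zeta\|_2^2\ge c\,\mathcal S/p$. ∎

## L Proof of Corollary 1

**The graph.** By the Chernoff bound and the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-2n^{-2}$ all degrees are at least $nq/2$ and

$$\|W-q\mathbf 1\mathbf 1^\top\|_{\rm op}\le C\sqrt{nq\log n}.$$

The matrix $[w_{ij}/\sqrt{w_iw_j}]$ is then within $C\sqrt{\log n/(nq)}\le\eta$ of a rank-one matrix. Its second singular value is $\lambda$, so $\lambda\le\eta$.

**The neighborhoods.** Given the graph, the neighbors of $i$ form an independent sample from $\mu$ of size at least $\frac12p^{65}\log n$. By Hoeffding's inequality, their shell frequency and all entries of their first two moments are within $\eta/(2p)$ of the expected values, except with probability $Cp^2e^{-cp\log n}$.

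Slabs in $\mathbb R^p$ have VC dimension $O(p)$. By the Vapnik–Chervonenkis inequality, all slab frequencies are accurate to $\eta/2$, except with probability $Ce^{(Cp-cp^5)\log n}$. A union bound over $i$ gives item 2 of Assumption 1. The points are almost surely distinct, because $\mu$ is atomless. ∎

**Log-concave laws.** An isotropic log-concave law has Poincaré constant $O(\log p)$ (Klartag, 2023). Therefore, for a log-concave law with covariance at most $KI$, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $Ce^{-ct/\sqrt{\log p}}$ (Gromov and Milman, 1983).

Apply this to $|x|$ and $\langle a,x\rangle$. Both tail probabilities in Definition 1 decay faster than any power of $p$. The event $|x|^2>K\tau$ has probability at most $Ce^{-c\sqrt{p/\log p}}$, so removing it changes the first two moments by $o(\eta)$. This proves the statements following Corollary 1.

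## M Proof of Proposition 3

Take the $2^p$ vertices $x_j$ of the box $\{\pm1\}\times\{\pm\sqrt3\}^{p-1}$, with unit weights between them. Add the point $x_0=3e_1$, joined to every vertex with weight $t\in(0,1]$. Use exact distances.

Here $\lambda\le1/(2^p-1)$, and every neighbor law is within $O(2^{-p})$ in total variation of the uniform law on the vertices. That law has covariance $\Gamma$, satisfies $|x|^2=\tau$, and is sub-Gaussian. So items 1–3 hold for large $p$.

Keep the box fixed and place the extra point at $y$, with $|y|\le3$. Its mean squared error $\varphi(y)$ satisfies, uniformly,

$$4\tau\varphi(y)=\big(1+O(p^{-1/2})\big)\psi(y),\qquad\psi(y)=(|y|^2-9)^2+4(y_1-3)^2+12|y_\perp|^2,$$

where $y=(y_1,y_\perp)$. Indeed, $(r-d)^2=(r^2-d^2)^2/(r+d)^2$, and both $r^2$ and $d^2$ equal $\tau+O(\sqrt p)$.

At $-2e_1$, the gradient of $\psi$ vanishes and its Hessian is $\operatorname{diag}(20,4,\dots,4)$. As a function of $(y_1,|y_\perp|)$, $\psi$ does not depend on $p$. Hence there is a small closed ball $\mathcal B$ around $-2e_1$, of fixed radius, with $\min_{\partial\mathcal B}\varphi>\varphi(-2e_1)$ for all large $p$.

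Fix such a $p$. Minimize $S$ over configurations whose extra point lies in $\mathcal B$ and whose box part is centered, optimally aligned with the true box, and within a small fixed distance of it. As $t\to0$, the box part of a minimizer has stress $O(t)$, so it tends to the true box. By uniform continuity, the extra point then lies in the interior of $\mathcal B$.

Centering and alignment are continuous near the true box and preserve $S$. For small $t$, the minimizer is therefore an unconstrained local minimizer. Its extra point is far from $x_0$, so its stress is positive, while the true configuration has stress zero. ∎
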